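# Linear Convergence of a Deep Unfolding Network for Block-Sparse Signal Recovery from the Minimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal with $s$ nonzero blocks of length $P\ge2$ by the unfolded network Ada-BlockLISTA. Its linear convergence is known under a block-coherence condition, which requires on the order of $s^2P$ measurements. We show that the same network, with suitable parameters, converges linearly and is stable to noise whenever any $2s$ blocks of the dictionary are linearly independent. Every recovery method needs this condition, and generic dictionaries satisfy it with exactly $2sP$ rows, however many blocks they have. The network therefore succeeds on dictionaries for which $\ell_{2,1}$ minimization fails. The weights are shared across layers, the step sizes are periodic, and the thresholds decay geometrically. The constants in the rate are not explicit.

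**Keywords:** compressed sensing, block-sparse, deep unfolding, learned ISTA, spark, linear convergence

## 1. Introduction

A central aim of compressed sensing is to keep the number of measurements small. The iterative shrinkage thresholding algorithm (ISTA) is a standard solver, and Gregor and LeCun [2] unfolded it into a trainable network, LISTA. Linear convergence of LISTA and its variants was proved under mutual coherence conditions in [3–5], and faster rates with momentum were obtained in [6].

In applications such as range-Doppler estimation, the nonzero entries come in blocks. For this model Fu, Monardo, Huang and Liu [1] proposed Ada-BlockLISTA and proved its linear convergence under a weighted form of the block-coherence condition of [9]. Related guarantees appear in [7, 8]. In particular, Hauffen, Jung and Mücke [7] avoid the sub-coherence term by normalizing the weights block by block. All these coherence conditions limit the sparsity to about the square root of the number of measurements; see also [10].

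Higher sparsity is reached by proximal-gradient homotopy [11, 12] and by restarted primal-dual networks [13], which converge linearly under restricted eigenvalue or null space assumptions. These methods solve a convex relaxation, so they need that relaxation to succeed. Xin et al. [14] showed that learned hard thresholding can handle certain structured coherent dictionaries. Under injectivity on sparse vectors alone, Bamberger, Heckel and Krahmer [15] obtained ReLU decoders of any prescribed accuracy. Their width is unspecified, and no convergence rate is given.

In this paper we determine exactly the dictionaries on which Ada-BlockLISTA can converge linearly: those for which the measurements determine the signal. Section 2 recalls the model and the network, and Section 3 describes our parameters. Section 4 states the main theorem, and Section 5 applies it to harmonic retrieval. The proofs are in the Appendix.

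*Notation.* A vector $v\in\mathbb C^M$, $M=PQ$, has blocks $v_1,\dots,v_Q\in\mathbb C^P$, and $\operatorname{Supp}(v)$ indexes its nonzero blocks. The vector $v_T$ keeps the blocks in $T$ and sets the others to zero. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_{2,1}=\sum_q\|v_q\|$, and $\langle u,v\rangle=u^Hv$. The map $\operatorname{sg}$ divides each nonzero block, or a nonzero scalar, by its norm.

## 2. System Model and Existing Network

### 2.1. System Model

We observe
$$y=\Phi x^*+\varepsilon,\qquad \Phi=[\Phi_1,\dots,\Phi_Q]\in\mathbb C^{N\times M},\quad N<M,\tag{1}$$
where $x^*$ is $s$-block-sparse, that is, $|\operatorname{Supp}(x^*)|\le s$.

### 2.2. Brief Review of Ada-BlockLISTA

Let $\mathcal S_\theta(v)_q=v_q(1-\theta/\|v_q\|)_+$. Starting from $x^{(0)}=0$, the network of [1] computes
$$z_q^{(t+1)}=x_q^{(t)}+\gamma^{(t)}\Phi_q^HW_q^H\big(y-\Phi x^{(t)}\big),\qquad x^{(t+1)}=\mathcal S_{\theta^{(t)}}\big(z^{(t+1)}\big).\tag{2}$$
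The matrices $W_q\in\mathbb C^{N\times N}$ are shared by all layers. Only the two scalars $\gamma^{(t)},\theta^{(t)}\ge0$ vary, and they do not depend on $y$. We leave this architecture unchanged.

## 3. Proposed Choice of Network Parameters

### 3.1. Weight Matrix

For $s\ge2$ we use one matrix for all blocks:
$$W_q^H=U\Sigma U^{-1},\qquad \Sigma=\operatorname{diag}\big((k+\mathrm i\iota)^{-1}\big)_{k=1}^N.\tag{3}$$
Here the rows of $\Phi$ have been orthonormalized, $U$ is generic, and $\iota>0$ is small. With these weights, suitable lists of real step sizes rescale the $N$ coordinates of the residual independently.

### 3.2. Step Sizes and Thresholds

There is an obstacle to going beyond $\ell_{2,1}$ minimization. Suppose that $\Phi v=0$, $\|v_S\|_{2,1}>\|v_{S^c}\|_{2,1}$ and $x^*=v_S$. With a common weight matrix, gradient steps preserve $\operatorname{Re}\langle v,x\rangle$, and near $x^*$ every shrinkage lowers it. An iterate that stays near $x^*$ can therefore never recover from an undershoot in the direction $v$.

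Our schedule keeps an *overshoot* on the large blocks, of about the size that all later thresholds will consume. It repeats the following period, halving all thresholds each time.

**Algorithm 1: one period.**
1. Threshold once to remove false blocks.
2. Store an accurate copy of the overshoot in the residual.
3. Steer the null-space component of the error to that of half the overshoot, using two residual coordinates as workspace.
4. Restore these two coordinates.

The construction draws on classical tools: decreasing thresholds [3, 11], step sizes as reciprocal roots of a polynomial [18], dither [19], approximation by ridge functions [20], and the uniform law of large numbers [21].

## 4. Convergence Analysis

**Assumption 1.** As in [1], $x^*$ lies in the set $\mathcal X(\zeta,s)$ of $s$-block-sparse vectors whose blocks have norm at most $\zeta$, and $\|\varepsilon\|\le\sigma$. For random noise, the conclusions hold on the event $\|\varepsilon\|\le\sigma$.

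**Definition 1.** The dictionary $\Phi$ is *$s$-identifiable* if its null space contains no nonzero $2s$-block-sparse vector.

This is the usual uniqueness condition [16]. It forces $N\ge2sP$, and almost every $\Phi$ with $N\ge2sP$ satisfies it.

We first recall the result to be improved. Let $\tilde\nu_I$ bound the off-diagonal entries of the matrices $\gamma^{(t)}\Phi_q^HW_q^H\Phi_q$, whose diagonal entries are taken to be one, as in the proof in [1]. Let $P\tilde\mu_B$ bound $\|\gamma^{(t)}\Phi_q^HW_q^H\Phi_j\|$ for $j\ne q$.

**Theorem 1** ([1, Theorem 2]). *If*
$$(P-1)\tilde\nu_I+(2s-1)P\tilde\mu_B<1,\tag{4}$$
*then suitable thresholds give $\operatorname{Supp}(x^{(t)})\subseteq\operatorname{Supp}(x^*)$ and $\|x^{(t)}-x^*\|_{2,1}\le s\zeta e^{-c_1t}+c_2\sigma$ for all $t$.*

Our main result replaces (4) by the necessary condition.

**Theorem 2 (Exact condition for linear convergence).** *Let $P\ge2$ and $s\ge1$, and let $\Phi$ be $s$-identifiable. There exist weights $W_q$, an integer $L\geq1$, constants $\rho\in(0,1)$ and $c_0,c_1,c_2>0$, and nonnegative sequences with*
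$$\gamma_{t+L}=\gamma_t,\qquad\vartheta_{t+L}=\rho\,\vartheta_t,$$
*all depending only on $\Phi$ and $s$, with the following property.*

*For every $\zeta>0$ and $\sigma\ge0$ there is a stopping layer $t_*$, infinite if $\sigma=0$. Use $(\gamma^{(t)},\theta^{(t)})=(\gamma_t,\zeta\vartheta_t)$ for $t<t_*$, and $(0,0)$ afterwards. Then, for all $x^*$ and $\varepsilon$ in Assumption 1:*

1. *$\operatorname{Supp}(x^{(t)})\subseteq\operatorname{Supp}(x^*)$ whenever $t\equiv1\pmod L$ or $t\ge t_*$.*
2. *At every layer $t$,*
$$\|x^{(t)}-x^*\|_{2,1}\le c_0\zeta e^{-c_1t}+c_2\sigma.\tag{5}$$

*Conversely, if $\Phi$ is not $s$-identifiable, no method recovers all of $\mathcal X(\zeta,s)$, even without noise.*

The first conclusion cannot be extended to all layers at this level of generality.

**Proposition 1.** *Let $s\ge2$. Suppose that a network (2) converges to every $x^*\in\mathcal X(\zeta,s)$ in the noiseless case, with $\operatorname{Supp}(x^{(t)})\subseteq\operatorname{Supp}(x^*)$ for all $t$. Then $Q\le4^N$.*

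Three comments help to place Theorem 2.

- **Recovery condition.** Let $Z$ have blocks $\gamma^{(0)}\Phi_q^HW_q^H\Phi_j$. Under (4), the equation $Zv=0$ gives $\|v_q\|<\|v\|_{2,1}/(2s)$ for every nonzero null vector $v$ of $\Phi$. So (4) implies success of $\ell_{2,1}$ minimization, which in turn implies identifiability. Moreover,
$$M^2=|\operatorname{tr}Z|^2\le N\|Z\|_F^2\le N\big(2M+MQ/(2s-1)^2\big).$$
Hence (4) forces $N\ge P(2s-1)^2/2$ when $M\ge4N$.
- **False blocks.** At any depth one may append an output layer with $\gamma=0$ and threshold equal to the right side of (5). This removes all false blocks and multiplies the bound by at most $s+1$.
- **Limitations.** For $s\ge2$, the period and the constants come from compactness arguments and may be enormous. Where (4) holds, Theorem 1 has the advantage of an explicit rate. We prove that the parameters exist, and do not claim that training finds them.

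| | Coherence theory [1, 7] | Convex solvers [11–13] | Theorem 2 |
|---|---|---|---|
| Layers for accuracy $\epsilon$ | $O(\log(1/\epsilon))$ | $O(\log(1/\epsilon))$ | $O(\log(1/\epsilon))$ |
| Condition | block coherence | at least the null space property | identifiability |
| Measurements | $\gtrsim s^2P$ | $\gtrsim sP+s\log(Q/s)$, by [17] | $2sP$ |

*Table 1. Uniform guarantees for highly underdetermined dictionaries.*

## 5. Application to 2D Harmonic Retrieval

The dictionaries in [1, 22] are row-sampled two-dimensional DFT matrices. Take $\Phi=V\otimes F_P$, where $F_P$ is the $P$-point DFT matrix and $V$ consists of the first $2s<Q$ rows of the $Q$-point DFT matrix. Any $2s$ columns of $V$ form an invertible Vandermonde matrix. Thus Theorem 2 applies with $N=2sP$ samples, on an arbitrarily fine grid.

Suppose that $s\ge2$, that $2s$ divides $Q$, and that $Q\ge\pi(2s)^{3/2}$. The difference $d$ of the first two columns of $V$ satisfies $\|d\|<2\pi(2s)^{3/2}/Q\le2$. Expanding $d$ in $2s$ equispaced columns, which are orthogonal, gives coefficients of $\ell_1$ norm at most $\|d\|<2$. Tensoring with a unit vector shows that $\ell_{2,1}$ minimization fails on a signal with two blocks. Consequently no weights satisfy (4).

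For the grid $P=16$, $Q=64$ used in [1], these $64$ samples allow the network to recover every signal with two blocks, while $\ell_{2,1}$ minimization does not.

## 6. Conclusion

Ada-BlockLISTA admits linearly convergent, noise-stable parameters exactly when the block-sparse signal is determined by its measurements. Shared weights and a periodic step schedule suffice. It remains open to find useful bounds on the period for structured dictionaries.

## Appendix A. Convergence Proof

Sections A.1–A.4 build the operations of Algorithm 1, and Section A.5 combines them into one period. Theorem 2 is proved in Section A.6, and Proposition 1 in Section A.7.

In Sections A.1–A.5 we assume $s\ge2$ and $\varepsilon=0$. The signal $x^*$ is any $s$-block-sparse vector, with **no bound on its norm**. A *routine* is a finite list of layers that does not depend on $x^*$.

Choose $A$ so that $A\Phi$ has orthonormal rows and the same null space $\mathcal N$ as $\Phi$. A weight $W$ for $A\Phi$ corresponds to the weight $A^HWA$ for $\Phi$. We may therefore assume $\Phi\Phi^H=\mathrm{Id}$. Identifiability gives $N\ge2sP$ and $Q>2s$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\Phi$, $s$ and the matrix $U$ below.

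### A.1. Coordinates and Elementary Operations

Put $G=\Phi^HU$, with columns $g_k$ having blocks $g_{kq}$. Put $F=U^{-1}\Phi$, with rows $f_k$. Then $FG=\mathrm{Id}$, and $\Pi=\mathrm{Id}-GF$ is the orthogonal projector onto $\mathcal N$. We write an iterate as
$$x=z+Gp,\qquad z=x^*+h,\qquad h=\Pi(x-x^*),\qquad p=F(x-x^*).$$
Let $\bar p$ and $\bar F$ be $p$ and $F$ with their first two rows set to zero.

**Lemma 1.** *There is an invertible $U$ such that:*

- *(G1) For $j\le2s$, any $jP$ rows and $j$ blocks of $F$ form an invertible matrix.*
- *(G2) For each $q$, any $P$ of the vectors $g_{kq}$ are linearly independent.*
- *(G3) For $k\ne l$, the $Q$ numbers $|\langle\operatorname{sg}g_{kq},\operatorname{sg}g_{lq}\rangle|^2$ are nonzero and distinct.*
- *(G4) For $k\ne l$ and $|T|\le s$, the number $c_{lk}(T)=f_l\operatorname{sg}(g_k)_{T^c}$ is nonzero.*

*Proof.* The invertible $U$ with all $g_{kq}\ne0$ form a connected, dense, open set. The conditions ask finitely many real-analytic functions on this set to be nonzero, so it suffices that none vanishes identically. For (G1)–(G3), this follows because any $2s$ blocks of $\Phi$ have full column rank.

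For (G4), let $\phi(v)=\sum_{q\notin T}\|\Phi_q^Hv\|$. Then $c_{lk}(T)$ is the $l$-th entry of $U^{-1}\nabla\phi(Ue_k)$. Suppose that $\nabla\phi(v)\in\mathbb Cv$ wherever $\phi$ is smooth. The factor is real, since $v^H\nabla\phi(v)=\phi(v)$, so $\phi$ is a multiple of the Euclidean norm. But $\phi$ is not differentiable at nonzero points of $\ker\Phi_q^H$, $q\notin T$. Hence some $v$ and $\nabla\phi(v)$ are independent. Take them as columns $k$ and $l$ of $U$, and perturb slightly. ∎

Since $s,P\ge2$, (G1) shows that $\bar F$ is injective on any $2s-1$ blocks. It also shows that, for $s$-block-sparse $b$, at most $sP-1$ entries of $Fb$ have modulus below $c\|b\|$. As $N-2-(sP-1)\ge P$,
$$\bar Fb\text{ has at least }P\text{ entries of modulus at least }c\|b\|.\tag{6}$$

**Lemma 2 (Scaling).** *For small $\iota$ in (3), every map $(h,p)\mapsto(h,Dp)$ with $D$ complex, diagonal and invertible is a routine.*

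*Proof.* A layer with $\theta=0$ fixes $h$ and multiplies $p$ by $\mathrm{Id}-\gamma\Sigma$. Let $\ell(\gamma)=(\log(1-\gamma\Sigma_{kk}))_k$ be a continuous branch for $\gamma>0$. We must show that the additive semigroup $\mathcal H$ generated by these vectors and $2\pi\mathrm i\mathbb Z^N$ is $\mathbb C^N$.

The vectors $\ell'(\gamma)=((\gamma-k-\mathrm i\iota)^{-1})_k$ span $\mathbb C^N$ over $\mathbb R$, because the $2N$ poles $k\pm\mathrm i\iota$ are distinct. By the inverse function theorem, sums of $2N$ values of $\ell$ fill a ball. Thus $\mathcal H$ contains arbitrarily large balls.

As $\iota\to0$,
$$\frac{\operatorname{Re}\ell(k)}{\log(1/\iota)}\to-e_k,\qquad\frac{\operatorname{Re}\ell(1/\iota)}{\log(1/\iota)}\to(1,\dots,1).$$
For small $\iota$, these $N+1$ vectors positively span $\mathbb R^N$. Rounding coefficients shows that every point of $\mathbb C^N$ is within a fixed distance of $\mathcal H$. Adding a ball of larger radius contained in $\mathcal H$ gives $\mathcal H=\mathbb C^N$. ∎

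A layer with $\gamma=0$ maps $x$ to $x-\theta\xi_\theta(x)$, where $\xi_\theta(x)_q=x_q/\max(\theta,\|x_q\|)$. Scaling by $D$, thresholding, and scaling back gives
$$h\mapsto h-\theta\Pi\xi,\qquad p\mapsto p-\theta D^{-1}F\xi,\qquad\xi=\xi_\theta(z+GDp).\tag{7}$$

Two operations depend on a small number $\theta_0$. A *reset* multiplies one entry $p_k$ by $\theta_0$, and so approximately sets it to zero. A *probe* approximately performs
$$p_k\mapsto p_k+\beta f_k\operatorname{sg}(z+GDp),\tag{8}$$
where $\beta\in\mathbb C\setminus\{0\}$ and $D$ is diagonal with $D_{kk}=0$. To realize it, use (7) with $\theta=\theta_0$, replacing $D_{kk}$ by $-\theta_0/\beta$ and the other zero diagonal entries by $\sqrt{\theta_0}$.

As $\theta_0\to0$, the changes that a probe makes to $h$ and to the other entries of $p$ tend to zero uniformly. For bounded $p$, the vector $\xi$ tends to the sign in (8), uniformly on blocks whose norm is bounded below. Every block of $\xi$ always has norm at most one.

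We choose $\theta_0$ **last**, after the number of probes and all other parameters. Each estimate below tolerates perturbations of some positive size, and uses the value of a sign only where its argument is bounded below independently of $\theta_0$. We therefore omit these errors from the notation.

### A.2. Two Auxiliary Lemmas

**Lemma 3.** *Let $b_1,\dots,b_m:\mathbb C^N\to\mathbb C^P$ be affine maps, none identically zero, and let $\ell_j$ be linear forms with $\sum_j\ell_j(\operatorname{sg}b_j)=0$ almost everywhere. Suppose that $b_1$ is nonconstant and that no $\|b_j\|$ with $j\ge2$ is a constant multiple of $\|b_1\|$. Then $\ell_1\circ b_1=0$.*

*Proof.* On a generic real line, $\|b_1\|^2$ is a positive quadratic that is not proportional to any other $\|b_j\|^2$. It has a simple nonreal root. No other $\|b_j\|^2$ shares this root, since these are real polynomials of degree at most two. Analytic continuation around the root changes the sign of the first term only. So that term vanishes on every generic line. ∎

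The next lemma is a form of the standard uniform law of large numbers [21].

**Lemma 4 (Sampling).** *Let $\Omega$ be a compact metric space and $D$ a standard complex Gaussian vector. Let $m(D,\omega)\ge0$ be continuous and, for each $\omega$, almost surely positive. Let $g(D,\omega)$ be bounded, measurable, and continuous where $m>0$. Then $\mathbb Eg(D,\cdot)$ is continuous. For every $\eta>0$ there are $\tau>0$ and $D_1,\dots,D_I$ with nonzero entries such that, for every $\omega$,*
$$\Big|\frac1I\sum_ig(D_i,\omega)-\mathbb Eg(D,\omega)\Big|\le\eta,\qquad\#\{i:m(D_i,\omega)<\tau\}\le\eta I.$$

*Proof.* By dominated convergence, every $\omega$ has a neighborhood on which the oscillation of $g$ has small expectation. Take a finite subcover and apply the strong law to the upper and lower envelopes. This gives continuity and almost sure uniform convergence. Apply the same argument to $\min(1,(2-m/\tau)_+)$, whose expectation tends uniformly to zero with $\tau$ by Dini's theorem. ∎

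### A.3. Gates

From now on, expectations are over a diagonal $D$ with independent standard complex Gaussian entries. To treat unbounded signals, put $\hat v_q=v_q/(1+\|v_q\|)$. We use three compact sets:

- $\mathbb B$, the vectors whose blocks have norm at most one;
- $\mathbb U$, the $s$-block-sparse vectors whose nonzero blocks have norm one;
- $\mathbb S$, the unit vectors $\psi\in\mathbb C^N$ with $\psi_1=\psi_2=0$.

For $a\in\mathbb B$ and $\psi\in\mathbb S$, define
$$\Xi_D(a,\psi)_q=\operatorname{sg}\big(a_q+(1-\|a_q\|)(GD\psi)_q\big).$$
Then $\Xi_D(\hat v,\psi)=\operatorname{sg}(v+GD\psi)$.

Let $\Omega=\mathbb B\times\mathbb U\times\mathbb S$. We say that $\omega'=(a',u',\psi')$ *imitates* $\omega=(a,u,\psi)$ if $\operatorname{Supp}u'=\operatorname{Supp}u$ and, for some $|\mu|=1$,
$$\psi'=\mu\psi,\qquad a'_q=\mu a_q\ \text{ whenever }\|a_q\|<1.$$
An iterate is *$\tau$-near $\omega$ at scale $\lambda$* if
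$$\widehat{z/\|\bar p\|},\qquad\widehat{z/(\lambda\|\bar p\|)},\qquad\widehat{z/\lambda},\qquad\bar p/\|\bar p\|$$
are within $\tau$ of $a,u,u,\psi$, respectively. We use this notion only when $\|\bar p\|$ is bounded below independently of $\theta_0$.

**Lemma 5.** *Let $\mathcal O,\mathcal C\subset\Omega$ be compact. Suppose that $\psi$ has at least $P$ nonzero entries on $\mathcal O$, and that no point of $\mathcal C$ imitates a point of $\mathcal O$. For every $K\ge1$ there are $\tau>0$ and $J$ such that, for every $\lambda\ge1$, there are $J$ routines, called gates, with the following properties.*

1. *Each gate changes only $p_1,p_2$. It ends with $p_1=0$ and with $|p_2|$ bounded independently of $\lambda$ and of the iterate.*
2. *If $\omega\in\mathcal O$, every gate gives $|p_2|\le1/K$ on iterates $\tau$-near $\omega$ at scale $\lambda$.*
3. *If $\omega\in\mathcal C$, all but at most $J/K$ gates give $|p_2|\ge K$ on all iterates $\tau$-near $\omega$ at scale $\lambda$.*

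*Proof.* **Step 1: separation.** For bounded continuous $\beta,\beta'$, call
$$\varphi(\omega)=\mathbb E\big[\beta(D)f_1\Xi_D(a,\psi)+\beta'(D)f_1\Xi_D(u,\psi)\big]$$
a *feature*. Features form a vector space and are continuous by Lemma 4.

They have no common zero. Indeed, if $\psi_k\ne0$, then $f_1\Xi_D(u,\psi)$ is continuous at $D=\pm\operatorname{diag}(e_k)$, and by (G4) its two values there differ.

Let $\omega\in\mathcal O$, and suppose that evaluation of features at $\omega$ is a multiple $\kappa\ne0$ of evaluation at $\omega'$. Then
$$f_1\Xi_D(a,\psi)=\kappa f_1\Xi_D(a',\psi')\quad\text{almost everywhere},$$
and likewise for $u,u'$. Fix $q$ with $\|a_q\|<1$, and write $a_q=\hat v_q$. By (G2), the map $D\mapsto v_q+\sum_kD_{kk}\psi_kg_{kq}$ is onto $\mathbb C^P$. By (G1), block $q$ of $f_1$ is nonzero. Lemma 3 then shows that the norm of this map is proportional to that of another affine map in the identity.

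The coefficient vectors of the two maps have proportional Gram matrices. Comparing the angle between two nonzero coefficients and using (G3), the other map must be block $q$ on the primed side. Thus $a_q'=\hat v_q'$ for some $v_q'$, and $\overline{\psi_k'}\psi_l'$ is proportional to $\overline{\psi_k}\psi_l$. Both vectors are unit, so the factor is one and $\psi'=\mu\psi$ with $|\mu|=1$. The remaining Gram entries and (G2) give $v_q'=\mu v_q$.

The same argument for $u$, which always has a zero block, gives $\psi'=\mu\psi$ and $\operatorname{Supp}u'\subseteq\operatorname{Supp}u$. Now $\psi'$ also has $P$ nonzero entries, so exchanging roles gives equal supports. Hence $\omega'$ imitates $\omega$.

It follows that every pair in $\mathcal O\times\mathcal C$ has two features with nonzero $2\times2$ determinant. By compactness, finitely many features form a map $\varphi:\Omega\to\mathbb C^m\setminus\{0\}$ under which $\mathcal O$ and $\mathcal C$ have disjoint images in projective space. Let $\chi$ be a continuous function on projective space, equal to $0$ on the first image and $1$ on the second.

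**Step 2: approximation.** On the unit sphere of $\mathbb C^m$, let $\mathcal L$ be the uniform closure of the functions $v\mapsto\mathbb E[\beta(\alpha)\operatorname{sg}(\alpha^Hv)]$, where $\alpha$ is standard Gaussian and $\beta$ is bounded and continuous. By $L^1$ approximation, integrable $\beta$ are also allowed.

For Gaussian $\alpha$ with covariance $Y_t=\mathrm{Id}+tY\succ0$, linear regression gives
$$\mathbb E[\alpha\operatorname{sg}(\alpha^Hv)]=\frac{\sqrt\pi}{2}\,\frac{Y_tv}{\sqrt{v^HY_tv}}.$$
So $\mathcal L$ contains $\ell(v)(1+t\,v^HYv)^{-1/2}$ for all linear forms $\ell$, Hermitian $Y$ and small $t$. Differentiating at $t=0$ shows that it contains $\ell(v)(v^HYv)^j$ for all $j\geq0$. By polarization and the Stone–Weierstrass theorem, $\chi\ell\in\mathcal L$.

Choose $J\ge mK$ linear forms, any $m$ of them independent. After scaling, all but at most $m-1$ of them satisfy $|\ell(v)|\ge2K/\min_T|c_{21}(T)|$ at any given unit vector $v$. We build one gate for each form.

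**Step 3: implementation.** By Lemma 4, $(\chi\ell)(\varphi/\|\varphi\|)$ is uniformly approximated on $\Omega$ by a finite sum $\sum_i\beta_i\operatorname{sg}(\alpha_i^H\varphi)$. At each $\omega$, the arguments are bounded below except in terms of arbitrarily small total weight.

Each $\alpha_i^H\varphi$ is itself a feature. It is approximated in the same way, as accurately as we wish, by a finite combination of terms $f_1\Xi_D(a,\psi)$ and $f_1\Xi_D(u,\psi)$. We may take $D_{11}=D_{22}=0$. For small $\tau$, probes with matrices $D$ and $\lambda D$ supply these terms.

The gate first resets $p_2$. For each $i$, it resets $p_1$ and accumulates the approximation of $\alpha_i^H\varphi(\omega)$ there. Two further probes then add to $p_2$ the quantity
$$\frac{\beta_i}2f_2\big[\operatorname{sg}(z+\lambda p_1g_1)-\operatorname{sg}(z-\lambda p_1g_1)\big].$$
If $|p_1|$ is bounded below, this tends to $\beta_ic_{21}(T)\operatorname{sg}(p_1)$ as $\tau\to0$, where $T=\operatorname{Supp}u$. Finally the gate resets $p_1$.

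Choose the outer sum first, then the inner sums, then $\tau$. We obtain $|p_2-c_{21}(T)(\chi\ell)(\varphi/\|\varphi\|)|\le1/K$, which gives properties 2 and 3. On every iterate, $|p_2|\le C\sum_i|\beta_i|$. ∎

### A.4. Reading and Steering

For an integer $n$ and $\Lambda\ge2$, define
$$T^j=\{q:\|x_q^*\|>\Lambda^j\},\qquad u^j=\operatorname{sg}(x^*)_{T^j},\qquad w=w(x^*)=\frac1n\sum_{j=1}^nu^j.$$
Then
$$\|w\|\le\sqrt s,\qquad\|w(2x^*)-w(x^*)\|\le\sqrt s/n.\tag{9}$$

Call level $j$ *clear* if no $\|x_q^*\|$ lies in $[\Lambda^{j-1/3},\Lambda^{j+1/3}]$. At most $s$ levels are not clear. Suppose that $j$ is clear, $h$ is bounded, and the block norms of $v$ lie in a fixed compact subset of $(0,\infty)$. Then, uniformly as $\Lambda\to\infty$,
$$\operatorname{sg}(z+\Lambda^jv)=u^j+\operatorname{sg}(v)_{(T^j)^c}+o(1).\tag{10}$$
Below, "for large $n,\Lambda$" means for all $n\ge n_0$ and $\Lambda\ge\Lambda_0(n)$.

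**Lemma 6 (Reading).** *Fix a diagonal $E$ with $\|E\|\le1$, numbers $r,\epsilon>0$, and a bound on $\|h\|$ and $\|p\|$. For large $n,\Lambda$, there is a routine of probes $p\mapsto p'$ such that:*

*(a) If every point of the segment $[p,p+EFw]$ has two entries of modulus at least $r$, then $\|p'-p-EFw\|\le\epsilon$.*

*(b) If $\|x^*\|\le1$, then $\|p'\|\le\|p\|+\epsilon$.*

*Proof.* Take $\eta$ small with $1/\eta$ an integer, let $n\ge1/\eta$, and put $\alpha=\eta^2/n$. For each $k$, Lemma 4 gives diagonal matrices $D_1,\dots,D_I$ with zero $k$-th entry and the following property. For every unit $\psi$ with $\psi_k=0$, all blocks of $GD_i\psi$ are uniformly bounded below, except for at most $\eta I$ indices.

The routine makes $1/\eta$ rounds, each visiting $k=1,\dots,N$. A visit to $k$ fixes some $l\ne k$ and does the following for $j=1,\dots,n$:

- Add the *kick* $\alpha f_l\operatorname{sg}(z+\Lambda p_kg_k)$ to $p_l$.
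- For every $i$ and both signs, add $\frac{\eta E_{kk}}{2nI}f_k\operatorname{sg}(z\pm\Lambda^jGD_ip)$ to $p_k$.

A visit always changes $p_k$ by $O(\eta)$, and its kicks total $O(\eta^2)$. Suppose that $j$ is clear and that some entry other than $p_k$ has modulus at least $c\alpha$. By (10), opposite signs cancel, and level $j$ adds to $p_k$
$$\frac\eta n\big(E_{kk}f_ku^j+O(\eta)\big).\tag{11}$$

In case (a), induction over the visits shows that $p$ stays within $O(\eta)<r/2$ of the segment and that each visit adds $\eta E_{kk}f_kw+O(\eta^2)$. The total error is $O(\eta)$.

In case (b), all levels are clear and $u^j=0$. Consider a visit that starts with $|p_k|\ge\sqrt\eta$. Its kicks all equal one fixed number of modulus $\alpha|c_{lk}(\emptyset)|$, up to relative error $1/4$. Hence $|p_l|\ge\alpha|c_{lk}(\emptyset)|/4$ at all levels but at most one. By (11), the visit changes $p_k$ by $O(\eta^2)$. Any other visit ends with $|p_k|\le\sqrt\eta+O(\eta)$. Therefore $\|p'\|\le\|p\|+O(\sqrt\eta)$. ∎

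Now let $d\in\mathcal N\setminus\{0\}$ and $|T|\le s$, and let $\psi=\bar Fb$ be a unit vector with $b$ an $s$-block-sparse vector. Put
$$\Gamma_D(d,T,\psi)=\operatorname{Re}\big\langle d/\|d\|,\operatorname{sg}(GD\psi)_{T^c}\big\rangle.$$
This function of $D$ is odd, and it is real-analytic on a connected open set of full measure.

It does not vanish identically. Otherwise, replacing $D$ by $\mathrm iD$, the complex inner product would vanish too. Then (6), (G2), (G3) and Lemma 3 would give $d_{T^c}=0$, contradicting identifiability. So $\Gamma_D\ne0$ almost surely. By continuity and compactness, there is $c_*\in(0,1)$ with
$$\mathbb E(\Gamma_D)_+\ge c_*\quad\text{for all such }d,T,\psi.\tag{12}$$

**Lemma 7 (Steering).** *Given $R\ge1$ and $\epsilon\in(0,1)$, there is $r_0>0$ with the following property. For every $r>0$, every sufficiently small $\epsilon'>0$, and large $n,\Lambda$, there is a routine such that:*

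*(a) Suppose that $\operatorname{Supp}b\subseteq\operatorname{Supp}x^*$, that $\|x^*\|,\|b\|\ge r$, and that*
$$\|b-w\|\le c_*/4,\qquad\|h-\Pi b\|\le\min(c_*/8,R\|b\|),\qquad\|p-Fb\|\le\epsilon'.$$
*Then the routine ends with $\|h-\Pi b/2\|\le\epsilon$ and $\|p-\bar Fb/2\|\le\epsilon'$.*

*(b) If $\|x^*\|,\|h\|,\|p\|\le r_0$, it ends with $\|h\|,\|p\|\le\epsilon$.*

*Proof.* **Step 1: the states to be separated.** Put $\rho_0=\min(\epsilon,r)/2$, and let $C_1$ be a large constant depending only on $\Phi,s,U$. Let $\mathcal V$ be the closure of the set of pairs
$$(\omega,d)=\big((\widehat{x+h},u,\bar Fb),\ h-\Pi b\big),$$
where $x,b$ are supported in a common set $S$ of $s$ blocks, $h\in\mathcal N$, $u\in\mathbb U$, and
$$\|\bar Fb\|=1,\qquad\|h\|\le C_1R,\qquad\|x\|,\|d\|\ge\rho_0/C_1.$$
This set is compact. Passing to subsequences, each of its points comes with $S,h,b$ such that $\psi=\bar Fb$, $d=h-\Pi b$, and $\{q:a_q\ne\hat h_q\}$ is a nonempty subset of $S$.

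Let $\mathcal F\subset\Omega$ be the compact set on which at least $s+1$ blocks satisfy $\|a_q\|\ge2C_1R/(1+2C_1R)$.

Suppose that $(\omega,d)\in\mathcal V$ and that $\omega'$ imitates $\omega$. Then $a_q'=\mu\hat h_q$ outside $S$, so $\omega'\notin\mathcal F$.

Suppose further that $(\omega',d')\in\mathcal V$. The null vector $h'-\mu h$ is supported in $S\cup S'$, and so it is zero. A block with $a_q'\ne\hat h_q'$ must then lie in both $S$ and $S'$. Thus $|S\cup S'|\le2s-1$, and injectivity of $\bar F$ gives $b'=\mu b$. Hence $d'=\mu d$, and $\Gamma_D(d,\operatorname{Supp}u,\psi)$ takes the same value at both points.

**Step 2: the routine.** Choose $\eta\le c\min(c_*,\epsilon^2)$ and $n\ge1/\eta$. By (12) and Lemma 4, there are invertible $D_1,\dots,D_I$ and $\tau_1>0$ such that, for all $(d,T,\psi)$,
$$\frac1I\sum_i(\Gamma_{D_i})_+\ge c_*-\eta.\tag{13}$$
Moreover, except for at most $\eta I$ indices, $|\Gamma_{D_i}|$ and all block norms of $GD_i\psi$ are at least $\tau_1$.

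By Step 1 and (6), Lemma 5 applies to
$$\mathcal O_i=\{\omega:(\omega,d)\in\mathcal V,\ \Gamma_{D_i}\ge\tau_1\},\qquad\mathcal C_i=\mathcal F\cup\{\omega:(\omega,d)\in\mathcal V,\ \Gamma_{D_i}\le-\tau_1\}.$$
Take $K$ large in terms of $\eta,r,\tau_1$ and the $D_i$, and let $J_i$ be the number of gates. For each level $j$, each $i$ and each of these gates, a *trial* does the following, with $\lambda=\Lambda^j$ and $\theta=\Delta/(2nIJ_i)$:

- Run the gate at scale $\lambda$.
- Multiply $\bar p$ by $\lambda D_i$ and $p_2$ by $\lambda$.
- Apply $\mathcal S_\theta$, change the sign of $p_2$, and apply $\mathcal S_\theta$ again.
- Undo the scaling of $\bar p$, and reset $p_1,p_2$.

The two thresholds act on
$$x^\pm=z+\lambda(GD_i\bar p\pm p_2g_2)+O(\theta).$$
With $\xi^\pm=\xi_\theta(x^\pm)$, the trial changes $h$ by $-\theta\Pi(\xi^++\xi^-)$, and changes $\bar p$ by $O(\theta\|D_i^{-1}\|/\Lambda)$.

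A *batch* runs every trial once. It changes $h$ by $-\Delta\Pi\bar\xi$, where $\bar\xi$ is the average of $(\xi^++\xi^-)/2$ with weights $1/(nIJ_i)$. Fractions of trials below refer to these weights.

We run one batch for each $\Theta=1,1-\Delta,\dots,\frac12+\Delta$, and after it multiply $p$ by $(\Theta-\Delta)/\Theta$. Thus $\bar p=\Theta\bar p_{\rm start}+o(1)$ throughout, which proves the assertions about $p$. We choose $\Delta$ after $\Lambda$, with $1/(2\Delta)$ an integer and $\Delta\le\Lambda^{-3n}$. The motion within one batch is then $o(1)$ even after multiplication by $\Lambda^{2n}$.

**Step 3: proof of (a).** Put $d=h-\Theta\Pi b$. Consider a batch that starts with
$$\rho_0\le\|d\|\le\max(\|d_{\rm start}\|,2\rho_0).$$
Then $\|h\|\le\min(C,(R+1)\|b\|)$. Divide $x^*$, $h$ and $\Theta b$ by $\Theta\|\bar Fb\|$, which lies between $c\|b\|$ and $C$. Together with $u=u^j$, this gives a point of $\mathcal V$. If $j$ is clear, $\epsilon'$ is small and $\Lambda$ is large, the iterate is as near to this point as the gates require, throughout the batch.

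Discard the unclear levels, the exceptional indices $i$ and the exceptional gates. They form a fraction $O(\eta)$ of the trials. In the remaining trials, $|p_2|\ge K$ if $\Gamma_{D_i}<0$, and $|p_2|\le1/K$ if $\Gamma_{D_i}>0$. By (10),
$$\frac{\xi^++\xi^-}2=u^j+O(\eta)+\begin{cases}\operatorname{sg}(GD_i\psi)_{(T^j)^c},&\Gamma_{D_i}>0,\\0,&\Gamma_{D_i}<0.\end{cases}$$
Averaging and using (13), we get
$$\operatorname{Re}\langle d/\|d\|,\bar\xi-b\rangle\ge c_*-O(\eta)-\|b-w\|\ge c_*/2.$$

The batch replaces $d$ by $d-\Delta\Pi(\bar\xi-b)$. It therefore lowers $\|d\|$ by at least $c_*\Delta/2-O(\Delta^2/\rho_0)\ge c_*\Delta/4$. A batch that starts with $\|d\|<\rho_0$ ends with $\|d\|\le2\rho_0$. There are $1/(2\Delta)$ batches and $\|d_{\rm start}\|\le c_*/8$, so finally $\|d\|\le2\rho_0\le\epsilon$.

**Step 4: proof of (b).** Take $r_0\le\epsilon/2$. All levels are clear, $u^j=0$, and $\|\bar p\|\le2r_0$ throughout. By identifiability and compactness, every $h\in\mathcal N$ has $s+1$ blocks of norm at least $c\|h\|$.

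Consider a batch that starts with $C_2Rr_0\le\|h\|\le1$, where $C_2$ is large. If $\bar p\ne0$, then
$$\omega=\big(\widehat{z/\|\bar p\|},\,0,\,\bar p/\|\bar p\|\big)\in\mathcal F.$$
At levels with $\Lambda^j\|\bar p\|\ge\Lambda^{1/3}$, the iterate stays near $\omega$. All but a fraction $\eta$ of these trials have $|p_2|\ge K$, and hence $\xi^++\xi^-=O(\eta)$.

At levels with $\Lambda^j\|\bar p\|\le\Lambda^{-1/3}$, the output of the gate does not matter. We always have
$$\operatorname{Re}\langle x^\pm,\xi^\pm\rangle\ge\|x^\pm\|_{2,1}-Q\theta,\qquad|\langle x^\pm,\xi^\mp\rangle|\le\|x^\pm\|_{2,1}.$$
Hence $\operatorname{Re}\langle x^++x^-,\xi^++\xi^-\rangle\ge-2Q\theta$. At these levels $x^++x^-=2h+2x^*+o(1)$, so $\operatorname{Re}\langle h,\xi^++\xi^-\rangle\ge-O(r_0)$.

At most one level belongs to neither class. Therefore $\operatorname{Re}\langle h,\bar\xi\rangle\ge-O(\eta+r_0)$, and the batch raises $\|h\|^2$ by at most $O(\Delta(\eta+r_0))$. A batch that starts with $\|h\|<C_2Rr_0$ moves $h$ by $O(\Delta)$. By induction,
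$$\|h\|^2\le O(R^2r_0^2+r_0+\eta)\le\epsilon^2$$
throughout, provided that $r_0$ is small in terms of $R$ and $\epsilon$. This choice of $r_0$ does not depend on $r$. ∎

### A.5. One Period

**Lemma 8.** *There exist $\delta\in(0,1)$, a bounded map $x^*\mapsto o(x^*)$, and a routine $x\mapsto x'$ such that, for all $s$-block-sparse $x^*$,*
$$\|x-x^*-o(x^*)\|\le\delta\quad\Longrightarrow\quad\big\|x'-x^*-\tfrac12o(2x^*)\big\|\le\delta/4.\tag{14}$$
*Moreover, $\operatorname{Supp}o(x^*)\subseteq\operatorname{Supp}x^*$, and $o(x^*)=0$ when $\|x^*\|\le1$. The first layer has $\gamma=0$ and $\theta\ge\delta$.*

*Proof.* Set
$$\kappa=\frac{c_*}{8\sqrt s},\qquad\theta_1=\frac\kappa2,\qquad\delta=\frac{\theta_1\sin\kappa}3,\qquad o=e^{\mathrm i\kappa}w.$$
The small rotation prevents the first shrinkage from cancelling the overshoot $o$.

**Step 1: the first layer.** Apply $\mathcal S_{\theta_1}$, and let $e$ be the resulting error. Put $m_q=\min(\|x_q^*\|,\delta)$. We claim that
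$$\|e_q-o_q\|\le\frac{2\theta_1}\delta m_q,\qquad\|e_q+to_q\|\ge m_q\quad\text{for all }t\ge0.\tag{15}$$
If $\|x_q^*\|\le\delta$, then $o_q=0$, the block is set to zero, and $e_q=-x_q^*$. Both bounds follow.

Otherwise $m_q=\delta$, and $\|e_q-o_q\|\le\theta_1+\delta$ gives the first bound. For the second, suppose first that $o_q=0$. Then either $e_q=-x_q^*$ or $\|e_q\|\ge\theta_1-\delta\geq\delta$. If $o_q\ne0$, then $\|x_q^*\|>\Lambda$, and for large $\Lambda$,
$$\|e_q-o_q+\theta_1\operatorname{sg}x_q^*\|\le2\delta.$$
The number $\theta_1$ is at distance $3\delta$ from the line $\mathbb Re^{\mathrm i\kappa}$, so $\|e_q+to_q\|\ge\delta$. This proves (15).

Let $\epsilon=c\delta$ be small, and put
$$b=\epsilon e+(1-\epsilon)o,\qquad R=\frac{2\theta_1}{\delta\epsilon}.$$
By (15), every point of the segment $[\epsilon e,b]$ is supported in $\operatorname{Supp}x^*$ and has norm at least $\epsilon\min(\|x^*\|,\delta)$. Also,
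$$\|e-b\|\le\min(c_*/8,R\|b\|),\qquad\|b-w\|\le c_*/4,\qquad\|b-o\|\le\epsilon.\tag{16}$$

**Step 2: the remaining layers.** Take $r_0$ from Lemma 7. Put $r_1=c\min(r_0,\delta)$ and $r=\epsilon r_1$, and choose $\epsilon'\le cr$ small enough for Lemma 7. Then take $n,\Lambda$ large. The routine continues as follows.

- Multiply $p$ by $\epsilon$, and apply Lemma 6 with $E=(1-\epsilon)e^{\mathrm i\kappa}\mathrm{Id}$.
- Apply Lemma 7.
- Apply Lemma 6 with $E=\frac12e^{\mathrm i\kappa}\operatorname{diag}(1,1,0,\dots,0)$.

Both uses of Lemma 6 have tolerance $\epsilon'$, and a small constant multiple of $r$ as the lower bound.

Suppose that $\|x^*\|\ge r_1$. By (6), Lemma 6(a) applies along $F[\epsilon e,b]$. It gives $\|p-Fb\|\le\epsilon'$, while $h=\Pi e$. By (16), Lemma 7(a) then gives $h=\Pi b/2+O(\epsilon)$ and $\|p-\bar Fb/2\|\le\epsilon'$. By (6), Lemma 6(a) applies again, and gives $p=Fo/2+O(\epsilon)$. Thus
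$$x'-x^*=h+Gp=o/2+O(\epsilon).$$

Suppose that $\|x^*\|<r_1$. Then $o=0$ and $e=-x^*$. By Lemma 6(b), the hypotheses of Lemma 7(b) hold after the first reading. Lemmas 7(b) and 6(b) then give the same displayed estimate.

Now (9) proves (14), if $\epsilon/\delta$ is small and $n$ is large. ∎

### A.6. Proof of Theorem 2

**Step 1: $s\ge2$.** Let $L$ be the number of layers in Lemma 8. In period $m=0,1,\dots$, use these layers with their thresholds multiplied by $\Theta_m=2^{-m}\sqrt s\,\zeta/\delta$. We claim that, until the network is stopped,
$$\big\|x^{(mL)}-x^*-\Theta_m\,o(x^*/\Theta_m)\big\|\le\delta\Theta_m.\tag{17}$$
This holds for $m=0$, because $\|x^*/\Theta_0\|\le\delta$.

Each layer is Lipschitz in $(x,y)$, with a constant that does not depend on its threshold. So the noise changes the iterates within one period by at most $C_3\sigma$. The layers are also positively homogeneous in $(x,y,\theta)$. Hence (14) carries (17) from $m$ to $m+1$ as long as $C_3\sigma\le\delta\Theta_m/4$. Let $m_*$ be the first index for which this inequality fails, and put $t_*=m_*L+1$.

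By (17), the blocks of $x^{(mL)}$ outside $\operatorname{Supp}x^*$ have norm at most $\delta\Theta_m$. The next layer removes them, which proves conclusion 1.

By (17), the error at the start of period $m$ is $O(\Theta_m)$. A layer multiplies the error by a bounded factor and adds at most $\sqrt Q\,\theta^{(t)}$ and a constant multiple of $\sigma$. So the error is at most $C_4\Theta_m$ throughout each period $m<m_*$. From layer $m_*L$ on, it is at most $C_4\Theta_{m_*}\le4C_3C_4\sigma/\delta$. This proves (5), with $\rho=1/2$ and $c_1=(\log2)/L$.

**Step 2: $s=1$.** Here ordinary continuation suffices. Put
$$R_q=(\Phi_q^H\Phi_q)^{1/2},\qquad V_q=\Phi_qR_q^{-1},\qquad W_q=V_q\Phi_q^\dagger.$$
Identifiability gives $\mu=\max_{q\ne j}\|V_q^HV_j\|<1$. Let all eigenvalues of the $R_q$ lie in $[a,b]$ with $a>0$, and put $\beta=(1-\mu)/(2b)$. Choose $\rho<1$ with
$$(1-a/b)\beta+(1-\rho)/a\le\rho\beta.$$
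Use $\gamma^{(t)}=1/b$ and $\theta^{(t)}=\lambda_t/b$, where $\lambda_t=2b\zeta\rho^t$. Stop at the first $t_*$ with $\sigma>(1-\mu)\lambda_{t_*}/2$. If $t_*=0$ or $x^*=0$, all iterates vanish and the claims hold.

Otherwise let $j$ be the active block, and put $\tilde x=x_j^*+R_j^{-1}V_j^H\varepsilon$. While the other blocks vanish, block $j$ takes proximal gradient steps for
$$\tfrac12(v-\tilde x)^HR_j(v-\tilde x)+\lambda\|v\|,\qquad\lambda=\lambda_t.$$
Each step contracts toward the minimizer $v_\lambda$ by the factor $1-a/b$. Optimality and strong convexity give
$$v_{\lambda_0}=0,\qquad\|R_j(\tilde x-v_\lambda)\|\le\lambda,\qquad\|v_\lambda-v_{\lambda'}\|\le|\lambda-\lambda'|/a.$$
By induction, $\|x_j^{(t)}-v_{\lambda_t}\|\le\beta\lambda_t$. The other blocks do stay zero, since for $q\ne j$ and $t<t_*$,
$$\|V_q^H(y-\Phi x^{(t)})\|\le\mu(1+b\beta)\lambda_t+\sigma\le\lambda_t.$$
For $t\le t_*$ the error is at most $(\beta+1/a)\lambda_t+\sigma/a$. This proves both conclusions with $L=1$.

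**Step 3: necessity.** A nonzero $2s$-block-sparse null vector is, after scaling, the difference of two distinct elements of $\mathcal X(\zeta,s)$. They produce the same measurements, so no method recovers both. ∎

### A.7. Proof of Proposition 1

We use a volume argument in the spirit of [17]. Let $Z$ have blocks $\Phi_q^HW_q^H\Phi_j$, so that $\operatorname{rank}Z\le N$. For $x^*\ne0$, the first nonzero iterate has the form $\mathcal S_\theta(\gamma Zx^*)$. By scaling, every nonzero $2$-block-sparse $x$ therefore has $Zx\ne0$, and the largest block of $Zx$ lies in $\operatorname{Supp}x$.

It follows that the principal submatrix of $Z$ on any two blocks $i\ne j$ is invertible. So the range of $Z$ contains a vector whose blocks $i$ and $j$ are $(1,0,\dots,0)^T$ and its negative, and whose other blocks have norm at most one.

Give this range the norm $\max_q\|v_q\|$. The $Q$ functionals that read the first entry of a block have norm at most one and mutual distance at least two. The open unit balls around them are disjoint and lie in a ball of radius two, in real dimension at most $2N$. Comparing volumes gives $Q\le4^N$. ∎
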